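# Convergence and divergence of nonmonotone spectral projected gradient methods without an upper safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone spectral projected gradient (SPG) method truncates the Barzilai–Borwein steplength at a bound $\alpha_{\max}$. This bound is huge in practice, but the convergence theory relies on it. We study when it can be removed for convex problems with a unique, interior solution. For the usual long steplength it cannot. On an explicit strictly convex polynomial in two variables, with the customary line search parameters, an open set of starting points gives runs that accept every trial step and have a nonstationary cluster point. If the objective is real analytic near the solution, no bound is needed for the short, geometric mean and adaptive steplengths, whatever the memory. The geometric mean is the borderline. For memory at least 6, a nondegenerate two-point rule that exceeds it by a power of the ratio of the long to the short steplength has nonconvergent runs on a polynomial problem, for suitable backtracking factors. If only a Lipschitz gradient is assumed, the bound can be removed exactly when the memory is at most 2.

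*Keywords:* Spectral projected gradient method; Nonmonotone line search; Safeguard; Degenerate minimizer

## 1. Introduction

We consider the problem

$$\min\{f(x):x\in\Omega\},\tag{1}$$

where $\Omega\subseteq R^n$ is closed and convex and $f$ is continuously differentiable. Let $P_\Omega$ be the projection onto $\Omega$ and $g_k=\nabla f(x_k)$. The gradient projection method sets $x_{k+1}=P_\Omega(x_k-t_kg_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the long and short spectral steplengths of Barzilai and Borwein [1] are

$$\alpha^L=\frac{\|s_k\|^2}{\langle s_k,y_k\rangle},\qquad \alpha^S=\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}.$$

Raydan [17] and Birgin et al. [2,3] combined $\alpha^L$ with the line search of Grippo et al. [12], which compares a trial value with the largest of the last $M$ values. The SPG method of [2] truncates $\alpha^L$ to an interval $[\alpha_{\min},\alpha_{\max}]$. The value $\alpha_{\max}=10^{30}$ used there suggests that the upper bound is a formality.

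Wang, Liu and Yang [18] removed the boundedness assumptions on $f$ and on the iterates from the theory of this method. They also proved convergence of the whole sequence for generalized convex $f$ with an $L$-Lipschitz gradient, provided that $\alpha_{\max}\le 1/(2L)$. They remarked that this restriction may be due to the nonmonotone search. Since $\alpha^L\ge 1/L$, it excludes the spectral steplength itself. More recent analyses, such as [13,14], allow any finite upper bound but still require one.

Untruncated steps are understood on strictly convex quadratics [16] and near minimizers with positive definite Hessian [9,19], where they are bounded automatically. The cycling examples of [5,8] concern strongly convex problems without a line search, and the search cures them. The bound matters at degenerate minimizers, which is also where very long steps are useful [11]. To our knowledge, it has not been decided whether the SPG method converges there without it.

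We study this question for general two-point formulas. A formula in $(s_k,y_k)$ that is orthogonally invariant, and homogeneous of degree $1$ in $s_k$ and $-1$ in $y_k$, has the form

$$\alpha=\varphi(c_k)\frac{\|s_k\|}{\|y_k\|},\qquad c_k=\frac{\langle s_k,y_k\rangle}{\|s_k\|\|y_k\|}.\tag{2}$$

We call $\varphi:(0,1]\to(0,\infty)$ a *rule* if $\varphi(1)=1$ and $\varphi(c)\le 1/c$. The rules $1/c$, $c$ and $1$ give $\alpha^L$, $\alpha^S$ and their geometric mean [7]. The rules $\tau/c+(1-\tau)c$ give the family of [10]. The adaptive rule of [20] equals $c$ below a fixed threshold and $1/c$ above it, so it is bounded.

For convex problems with a unique, interior solution, and with $\alpha_{\max}=\infty$, we prove the following.

* With $\alpha^L$, the method can fail from an open set of starting points without ever backtracking. This happens for a sextic on a half-strip when $M\ge6$ (Theorem 5.1). It also happens for a strictly convex polynomial on $R^2$ when $M\ge7$ and the Armijo constant is at most $1/4$ (Theorem 5.3).
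* If $f$ is analytic near the solution and $\varphi(c)$ grows more slowly than every power of $1/c$, all runs converge, for every $M$ (Theorem 3.1).
* If $\varphi(c)$ grows at least like a power of $1/c$, $\varphi'(1)$ exists and differs from $1$, and $M\ge6$, then some admissible runs fail on a polynomial problem (Theorem 5.2).
* On the class of functions with Lipschitz gradient, each rule guarantees convergence if and only if $M\le2$ (Theorems 3.1 and 5.4).

Section 2 states the algorithm and the auxiliary facts, and Section 3 proves convergence. Section 4 follows the spectral steps along a curved valley, and Section 5 derives the counterexamples. Section 6 lists what remains open.

## 2. Definitions and lemmas

For $x\in\Omega$ and $t>0$, write $x(t)=P_\Omega(x-t\nabla f(x))$.

**Algorithm 2.1.** Fix a rule $\varphi$, an integer $M\ge1$, $\gamma\in(0,1/2)$, $0<\sigma_1<\sigma_2<1$ and $\alpha_{\min}\in(0,1/4]$. Start from $x_0\in\Omega$ and $\alpha_0\ge\alpha_{\min}$.

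*Step 1.* Stop if $x_k$ is stationary. Otherwise set $t=\alpha_k$ and $F_k=\max\{f(x_{k-i}):0\le i\le\min(k,M-1)\}$.

*Step 2.* Until

$$f(x_k(t))\le F_k+\gamma\langle g_k,x_k(t)-x_k\rangle\tag{3}$$

holds, replace $t$ by a number in $[\sigma_1t,\sigma_2t]$. Then set $t_k=t$ and $x_{k+1}=x_k(t_k)$.

*Step 3.* If $\langle s_k,y_k\rangle>0$, let $\alpha_{k+1}$ be the larger of $\alpha_{\min}$ and (2). Otherwise let $\alpha_{k+1}=1$.

For $\varphi(c)=1/c$ this is the first algorithm of [2] without the upper truncation. We use two assumptions.

**(A)** $f$ is convex on $\Omega$, and (1) has a unique solution $x^*$, which lies in the interior of $\Omega$.

**(B)** $f$ is real analytic near $x^*$.

**Lemma 2.1** (*Calamai and Moré [6]*). *For $x\in\Omega$, the function $\langle\nabla f(x),x-x(t)\rangle$ is nondecreasing in $t$ and is at least $\|x-x(t)\|^2/t$. The function $\|x-x(t)\|/t$ is nonincreasing.*

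**Lemma 2.2** (*Curve selection [15]*). *If $0$ is in the closure of a semianalytic set $Z$, there is an analytic arc $z(\cdot)$ with $z(0)=0$ and $z(t)\in Z$ for all small $t>0$.*

The next lemma is the standard argument of [12], which does not need an upper bound on $\alpha_k$.

**Lemma 2.3.** *Under* (A), *an infinite run of Algorithm 2.1 is bounded, $F_k$ is nonincreasing, and $x^*$ is a cluster point.*

**Proof.** By (3), $F_k$ is nonincreasing. The iterates therefore lie in a level set, which is compact by (A).

Suppose that $x^*$ is not a cluster point. Then the iterates lie in a compact subset of $\Omega$ on which $\|x-x(1)\|^2\ge\nu>0$. On this set, Lemma 2.1 gives $\langle\nabla f(x),x-x(t)\rangle\ge\nu t$ for $t\le1$, while

$$f(x(t))-f(x)-\langle\nabla f(x),x(t)-x\rangle=o(t)$$

uniformly. Hence (3) holds for all $t$ below some $\bar t\in(0,1]$, and $t_k\ge t_*:=\min\{\alpha_{\min},\sigma_1\bar t\}$. By Lemma 2.1 again, $-\langle g_k,s_k\rangle\ge\nu t_*$. Thus $F_{k+M}\le F_k-\gamma\nu t_*$ for all $k$, which is impossible. □

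We also need a lower bound on the curvature seen by a gradient step near an analytic minimizer. The proof uses arcs in the same way as the usual proof of the Bochnak–Łojasiewicz inequality [4].

**Lemma 2.4.** *Assume* (A) *and* (B), *with $x^*=0$. There are $\nu,\rho>0$ and an integer $N\ge1$ with the following property. If $0<\|x\|\le\rho$, $g=\nabla f(x)$, and $s$ is a negative multiple of $g$ with $\|s\|\le\rho$, then*

$$\kappa:=\frac{\langle s,\nabla f(x+s)-g\rangle}{\|s\|^2}\ge\nu\max\left\{\frac{\|g\|}{\|x\|^{1/2}},\ \|x\|^N,\ \|s\|^N\right\}.$$

**Proof.** Let $H=\nabla^2f(x)$. We first show that, for small $x\ne0$,

$$\langle g,Hg\rangle\ge\|g\|^3\|x\|^{-1/2}.\tag{4}$$

Otherwise Lemma 2.2 gives an arc $z(t)$ in the set $\{\|x\|^2\langle g,Hg\rangle^4<\|g\|^{12}\}$. Let $l,m\ge1$ be the orders of vanishing of $z(t)$ and $g(t)=\nabla f(z(t))$ at $t=0$. Since $\dot g=H\dot z$ and $H$ is positive semidefinite,

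$$\langle g,\dot g\rangle^2\le\langle g,Hg\rangle\langle\dot z,\dot g\rangle\le\|g\|^3\|z\|^{-1/2}\|\dot z\|\|\dot g\|.$$

The left side has exact order $t^{4m-2}$, and the right side is $O(t^{4m-2+l/2})$. This contradiction proves (4).

For a unit vector $e$, let $w(t)=\langle e,\nabla^2f(x+te)e\rangle\ge0$, with Taylor coefficients $w_i$ at $t=0$. When $x=0$, the function $w$ is not identically zero, since the minimizer is unique. By compactness of the sphere, there are $d$ and $\nu_0>0$ such that $\max_{i\le d}|w_i|\ge\nu_0$ for all $e$ and all small $x$.

All norms on the polynomials of degree at most $d$ are equivalent. Hence, for small $\ell>0$,

$$\int_0^1w(\ell t)\,dt\ge C_d\max_{i\le d}|w_i|\ell^i-O(\ell^{d+1})\ge\frac{C_d}{2}\max\{w_0,\nu_0\ell^d\}.\tag{5}$$

With $e=s/\|s\|$ and $\ell=\|s\|$, the integral equals $\kappa$. Together with (4), this gives the first and third bounds. At $x=0$, (5) gives $\|\nabla f(\ell e)\|\ge\frac12C_d\nu_0\ell^{d+1}$. So the second bound follows from the first, with $N=d+1$. □

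## 3. Global convergence

**Theorem 3.1.** *Assume* (A). *Every run of Algorithm 2.1 stops at $x^*$ or converges to $x^*$ in each of the following cases:*

(1) *$M\le2$;*

(2) (B) *holds and $M\le3$;*

(3) (B) *holds, $M$ is arbitrary, and $\sup_{0<c\le1}c^\beta\varphi(c)<\infty$ for every $\beta>0$.*

**Proof.** Let $x^*=0$ and $f(0)=0$, and consider an infinite run. It suffices to prove that $F_\infty:=\lim F_k$ is zero.

Suppose that $F_\infty>0$. Then any $M$ consecutive iterates include one with $f\ge F_\infty$. Take a subsequence converging to $0$ (Lemma 2.3), and refine it so that its $M$ predecessors converge too. They cannot all tend to $0$. After a shift, we obtain an infinite index set along which

$$x_k\to0,\qquad x_{k-1}\to\bar x\ne0.$$

All limits below are taken along this set. We obtain a contradiction by showing that $x_k,\dots,x_{k+M-1}\to0$.

By convexity, $\langle s_{k-1},y_{k-1}\rangle\to\langle\bar x,\nabla f(\bar x)\rangle\ge f(\bar x)>0$. Since $\varphi(c)\le1/c$, the steplengths $\alpha_k$ are bounded. Therefore $\|s_k\|\le\alpha_k\|g_k\|\to0$ and $x_{k+1}\to0$. This settles case (1).

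Now assume (B), and let $L$ be a Lipschitz constant of $\nabla f$ near $0$. If $x_i,x_{i+1}\to0$, then $x_{i+1}$ is eventually interior, so $s_i=-t_ig_i$. Thus Lemma 2.4 applies to $\kappa_i=\langle s_i,y_i\rangle/\|s_i\|^2$. For $i=k$ we have $\|g_{k+1}\|\le(1+L\alpha_k)\|g_k\|$, and so

$$\|s_{k+1}\|\le\max\{\alpha_{\min},1/\kappa_k\}\|g_{k+1}\|=O(\|x_k\|^{1/2}).$$

Hence $x_{k+2}\to0$, which settles case (2).

In case (3), suppose that $x_i,x_{i+1}\to0$, and put $r=\max\{\|x_i\|,\|s_i\|\}$. Then $c_i\ge\kappa_i/L\ge\nu r^N/L$. Taking $\beta=1/(4N)$ gives $\varphi(c_i)=O(r^{-1/4})$. Since $\|g_{i+1}\|\le\|y_i\|+\|g_i\|$ and $\|s_i\|/\|y_i\|\le1/\kappa_i$,

$$\frac{\|s_i\|}{\|y_i\|}\|g_{i+1}\|\le\|s_i\|+\frac{\|g_i\|}{\kappa_i}=O(r^{1/2}).$$

It follows that $\alpha_{i+1}\|g_{i+1}\|\to0$, so $x_{i+2}\to0$. Applying this for $i=k,k+1,\dots$ completes the proof. □

**Corollary 3.1.** *Let $\Omega=R^n$, and let $f$ be convex and real analytic on $R^n$ with at least one minimizer. With the short, geometric mean or adaptive rule, and any $M$, every run stops at or converges to the minimizer nearest to $x_0$.*

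**Proof.** By analyticity, the solution set contains the line through any two of its points. It is therefore a translate of a subspace $V$. A finite convex function that is constant on a line is constant on every parallel line, so $\nabla f\perp V$. The run stays in $x_0+V^\perp$, where (A) and (B) hold. The three rules are bounded, so Theorem 3.1(3) applies. □

## 4. Spectral steps in a curved valley

Fix an odd integer $j\ge1$ and put $p=2j+1$. For $x=(a,b)$, define

$$f_j(a,b)=\frac{a^2}{2}+\frac{b^{p+1}}{p+1}+a\psi(b),\qquad\psi(b)=\frac{b^{3j+1}(1+b)}{4},$$

on the half-strip $\Omega_0=\{a\ge-1/4,\ |b|\le1/4\}$. The gradient is $(u,v)$, where

$$u=a+\psi(b),\qquad v=b^p+a\psi'(b).$$

For $|b|\le1/4$ we have $0\le\psi''(b)\le5b^{2j}$ and $|\psi'(b)|\le|b|^j$. So the Hessian has first diagonal entry $1$ and determinant at least $\frac34b^{2j}$ on $\Omega_0$. Since also $f_j(a,0)=a^2/2$, the function $f_j$ is strictly convex on $\Omega_0$, and (A) and (B) hold with $x^*=0$.

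In this section $\varphi$ is differentiable at $1$. A *state* is a pair $(x,\alpha)$. A *full step* replaces it by $(x-\alpha\nabla f_j(x),\alpha^+)$, with $\alpha^+$ given by (2).

All estimates concern a small number $h\ne0$, and their constants are uniform over the states considered. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. The symbol $\varepsilon$ stands for any quantity that is $O(|h|^{3/2})$.

We use three elementary facts. A gradient step of size $t$ gives

$$b^+=b-tv,\qquad u^+=(1-t)u+\psi(b^+)-\psi(b).\tag{6}$$

If $s$ and $y$ make angles $O(\theta)$ with the same half of the $i$th coordinate axis, then

$$\alpha^+=\frac{s^{(i)}}{y^{(i)}}\bigl(1+O(\theta^2)\bigr).\tag{7}$$

Finally,

$$v=b^p\bigl(1+O(h^2)\bigr)\quad\text{if }a=O(h^2)\text{ and }|b|\asymp|h|.\tag{8}$$

A *valley state of size $h$* is a state with

$$b=h,\quad u=-\psi'(h)h^p(1+e_1),\quad\alpha=\frac{1+e_2}{ph^{p-1}},\quad|e_1|,|e_2|\le|h|^{3/2}.\tag{9}$$

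In such a state, the gradient is almost tangent to the valley floor $u=0$, and $\alpha$ is almost the Newton steplength for $b$. The first lemma shows that two steps of size nearly $1$ produce such a state and erase earlier errors.

**Lemma 4.1.** *Fix $K\ge1$. If $b=h$ is small enough and*

$$|a|\le K,\qquad|u|\ge h^{2j}/K,\qquad|1-\alpha||u|\le K|h|^{5j+1},$$

*then two full steps lead to a valley state of size $h(1+O(h^2))$.*

**Proof.** Index the three states by $0,1,2$. We have $\alpha_0=1+O(h^2)$ and $v_0=O(h^p)$, so (6) gives $b_1=h+O(h^p)$ and $u_1=O(h^{5j+1})$. The vectors $s_0=-\alpha_0(u_0,v_0)$ and $y_0=(-u_0+O(h^{5j+1}),O(h^p))$ make angles $O(h)$ with the $a$-axis. By (7), $\alpha_1=1+O(h^2)$.

Next, (6) and (8) give $b_2-b_1=-b_1^p(1+O(h^2))$ and

$$u_2=O(h^{5j+3})+\psi(b_2)-\psi(b_1)=-\psi'(b_2)b_2^p\bigl(1+O(h^2)\bigr).$$

At both new points $a=O(h^{3j+1})$, so $v=b^p+O(h^{6j+1})$. Therefore

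$$y_1=\Bigl(O(h^{5j+1}),\ pb_2^{p-1}(b_2-b_1)\bigl(1+O(h^2)\bigr)\Bigr).$$

The second component has exact order $h^{4j+1}$. Thus $s_1$ and $y_1$ make angles $O(h)$ with the $b$-axis, and (7) gives $\alpha_2=(1+O(h^2))/(pb_2^{p-1})$. For small $h$, the errors $O(h^2)$ are below $|b_2|^{3/2}$. □

To describe the next two steps, put

$$q_1=1-\frac1p,\quad T=\frac{1-q_1}{1-q_1^p},\quad S=Tq_1^p,\quad q_2=q_1-S,\quad D=S(q_1^p-q_2^p).$$

By the mean value theorem, $T\le1/(pq_1^{p-1})$, so $0<q_2<q_1$. In the same way, $S^2/D\le1/(pq_2^{p-1})$. Put also

$$U=U_0+U_1h,\qquad U_i=\frac14\Bigl(q_1^{3j+1+i}-1+\frac{3j+1+i}{p}\Bigr),\qquad W=TU.$$

Bernoulli's inequality gives $U_0,U_1>0$.

**Lemma 4.2.** *Two full steps from a valley state $(x_0,\alpha_0)$ of size $h$ give $b_2=h(q_2+\varepsilon)$, $u_2=-h^{j+1}(W+\varepsilon)$ and*

$$\|s_1\|=|h|(S+\varepsilon),\quad\|y_1\|=h^{j+1}(W+\varepsilon),\quad\langle s_1,y_1\rangle=h^{2j+2}(W^2+D+\varepsilon).\tag{10}$$

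**Proof.** By (6), (8) and (9), $b_1=h(q_1+\varepsilon)$ and

$$u_1=\psi(q_1h)-\psi(h)+\frac{h\psi'(h)}{p}+\varepsilon h^{3j+1}=h^{3j+1}(U+\varepsilon).$$

So $s_0$ and $y_0$ make angles $O(h)$ with the $b$-axis, and (7) gives $\alpha_1=h^{-2j}(T+\varepsilon)$. By (6), $u_2=-\alpha_1u_1+O(h^{3j+1})$. Using (8) at $x_1$ and $x_2$, we obtain

$$s_1=-\bigl(h^{j+1}(W+\varepsilon),\ h(S+\varepsilon)\bigr),\qquad y_1=-\bigl(h^{j+1}(W+\varepsilon),\ h^p(q_1^p-q_2^p+\varepsilon)\bigr).$$

The assertions follow. □

By (10), $c_1\asymp|h|^j$. The vectors $s_1$ and $y_1$ are thus almost orthogonal, and different rules give very different values of $\alpha_2$. A large value throws the iterate far from the valley. We call the resulting point a *spike*.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\varphi'(1)\ne1$. All points $x_2-tg_2$ with $0<t\le\alpha_2$ lie in $\Omega_0$. Take such a step $t=t_2$, and suppose that $A:=t_2|u_2|$ lies in a fixed compact subset of $(0,\infty)$. Then $x_3=(A+O(h^2),O(h))$. Three further full steps lead, through points with $a=O(h^2)$ and $b=O(h)$, to a valley state of size $h'$, where $q_2/3\le h'/h\le q_1$.*

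**Proof.** Since $\varphi(c)\le1/c$, (10) gives $\alpha_2\le h^{-2j}(S^2/D+\varepsilon)$. Hence $0<\alpha_2v_2/b_2\le1/p+\varepsilon\le1/2$. Along the step, $a$ increases and $b/b_2$ stays in $[1/2,1]$. This proves feasibility and the formula for $x_3$.

The vector $s_2$ has first component $A$ and slope $\theta=v_2/u_2$, with $|\theta|\asymp|h|^j$. Also $y_2=(A+O(h^{3j+1}),O(h^p))$. Thus $\|s_2\|/\|y_2\|=1+\theta^2/2+o(\theta^2)$ and $c_2=1-\theta^2/2+o(\theta^2)$, so

$$\alpha_3=1+\tfrac12\bigl(1-\varphi'(1)\bigr)\theta^2+o(\theta^2).$$

By (6), $|u_4|\asymp h^{2j}$ and $b_4=b_3+O(h^p)$.

Next, $s_3=(-\alpha_3u_3,O(h^p))$ and $y_3=(-\alpha_3u_3+O(h^{5j+1}),O(h^p))$. By (7), $\alpha_4=1+O(h^{4j+2})$. Lemma 4.1 now applies to $(x_4,\alpha_4)$ and gives $h'=b_3(1+O(h^2))$. □

These six steps form a *cycle*, which can be repeated indefinitely with $h\to0$. It remains to check the line search. For a feasible gradient step, (3) reads

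$$E_k:=f(x_{k+1})+\gamma t_k\|g_k\|^2\le F_k.$$

The estimates above give, within a cycle,

$$f(x_3)=\tfrac12A^2+O(h^2),\quad E_2=\tfrac12A^2+O(h^2),\quad E_3=\gamma A^2+O(h^2),\tag{11}$$

and $E_i=O(h^2)$ for $i=0,1,4,5$.

**Lemma 4.4.** *Let $M\ge6$. Suppose that consecutive cycles have small sizes $h>0$ and heights $A=A_\infty+\lambda h+\varepsilon$, with fixed $A_\infty,\lambda>0$. Then every step after the first spike satisfies* (3).

**Proof.** The last six iterates include the most recent spike. If it belongs to a cycle of size $h$ and height $A$, then $F_k\ge\frac12A^2-O(h^2)$. By (11) and $\gamma<1/2$, only the step to the next spike, of height $A'$, needs checking. It passes because $A-A'\ge\lambda(1-q_1)h+\varepsilon$, which dominates $h^2$. □

## 5. Failure of convergence

In all runs below, every trial point is feasible and every value of (2) exceeds $1/4$. So neither the projection nor $\alpha_{\min}$ acts. The runs are therefore also runs of the second algorithm of [2], with the same rule and no upper truncation.

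**Theorem 5.1.** *Apply Algorithm 2.1 to*

$$f_1(a,b)=\tfrac12a^2+\tfrac14b^4(1+a+ab)$$

*on $\Omega_0$, with $M\ge6$, a fixed $\alpha_0\le1$, and the steplength $\tau\alpha^L+(1-\tau)\alpha^S$ for a fixed $\tau\in[0,1]$. There is $\delta>0$ such that, whenever $1/16<|a_0|<1/4$ and $0<b_0<\delta$, every trial step is accepted and the following hold.*

(1) *If $\tau>0$, the cluster points are $(0,0)$ and the nonstationary point $(\tau A^*,0)$, where $A^*\approx0.0494$.*

(2) *If $\tau=0$, then $\|x_k\|^{1/k}\to(10/19)^{1/5}$.*

**Proof.** If $\alpha_0=1$, Lemma 4.1 applies to the initial state. If $\alpha_0<1$, then (6) and (7) give $u_1=(1-\alpha_0)u_0+O(b_0^6)$ and $\alpha_1=1+O(b_0^6)$, so the lemma applies to the next state. A valley state of positive size is thus reached at iteration 2 or 3.

The first step has

$$E_0=\tfrac12a_0^2\bigl((1-\alpha_0)^2+2\gamma\alpha_0\bigr)+O(b_0^2),$$

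and the other initial steps have $E_k\le\gamma a_0^2+O(b_0^2)$. These values are below $f(x_0)$, so the steps are accepted.

For $j=1$, the constants are

$$q_1=\tfrac23,\quad T=\tfrac9{19},\quad S=\tfrac8{57},\quad q_2=\tfrac{10}{19},\quad D=\tfrac{3484}{3249}S^2,\quad W_0:=TU_0=\tfrac{43}{96}S.$$

From here on, indices are counted from the valley state of the current cycle.

(1) We have $\varphi'(1)=1-2\tau\ne1$. By (10), the full step from $x_2$ has

$$A=\alpha_2|u_2|=\tau\frac{S^2W}{W^2+D}+\varepsilon.$$

Since $W_0^2<D$, the fraction has positive derivative at $W=W_0$. As $W=W_0+TU_1h$, we obtain

$$A=\tau A^*+\lambda h+\varepsilon,\qquad\lambda>0,\qquad A^*=\frac{S^2W_0}{W_0^2+D}<\frac1{20}.$$

By Lemma 4.3, the cycles repeat. The first spike is created by the sixth step of the run at the latest. Up to that step, the reference value includes the starting value, which exceeds $\frac12(1/16)^2-O(b_0^2)$. These steps are accepted by (11), and all later ones by Lemma 4.4. The spikes tend to $(\tau A^*,0)$, and the other iterates tend to $0$.

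(2) Now (10) gives $\alpha_2=1+D/W^2+\varepsilon$. Hence $u_3=h^2(D/W+\varepsilon)$ and $b_3=b_2+O(h^3)$. We have $s_2=(\xi,O(h^3))$ and $y_2=(\xi+O(h^6),O(h^5))$ with $\xi\asymp h^2$. The formula for $\alpha^S$ gives $\alpha_3=1+O(h^4)$. By Lemma 4.1, $(x_5,\alpha_5)$ is a valley state of size $h(q_2+\varepsilon)$. Since $\|x_i\|\asymp h$ throughout these five steps, the stated rate follows once they are shown to be accepted.

During these steps, $F_i\ge f(x_0)=h^4(1/4+o(1))$. On the other hand, $E_0/h^4\to4/81+\gamma/3<0.22$. For $i=1,2,3,4$, the limits of $\alpha_i\|g_i\|^2/h^4$ are

$$Tq_1^6,\qquad W_0^2+D,\qquad(D/W_0)^2,\qquad0,$$

all below $0.12$. The limits of $f(x_{i+1})/h^4$ are at most $\frac12(D/W_0)^2+\frac14q_2^4<0.08$. So all five steps are accepted. □

**Remark.** Part (2) shows what a safeguard costs. Suppose that a run on $f_1$ with bounded steplengths converges without landing on the axis $b=0$. Then eventually $|b_{k+1}|\ge|b_k|(1-Cb_k^2)$, so $\|x_k\|$ decays no faster than a multiple of $k^{-1/2}$.

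**Corollary 5.1.** *Apply the Barzilai–Borwein method with $\alpha^L$, $\alpha_0=1$ and no line search to $f_1$. The proportion of the disc $\|x_0\|\le r$ from which it converges is $O(r)$ as $r\to0$.*

**Proof.** Lemma 4.1 applies whenever $x_0$ is small and $0<b_0^2\le|a_0|$. Lemmas 4.2 and 4.3 hold for both signs of $h$. The calculation in Theorem 5.1(1) therefore gives the two cluster points $0$ and $(A^*,0)$. The remaining starting points have area $O(r^3)$. □

For general rules, we use the freedom that Step 2 allows in reducing $t$.

**Theorem 5.2.** *Let $\varphi$ be differentiable at $1$ with $\varphi'(1)\ne1$. Suppose that $\varphi(c)\ge c^{-\beta}$ for some $\beta>0$ and all small $c$. Let $M\ge6$, $\alpha_0=1$, and let $j>1/\beta$ be odd. There is $\delta>0$ such that, whenever $1/8<a_0<1/4$ and $0<b_0<\delta$, some run of Algorithm 2.1 on $f_j$ and $\Omega_0$ from $(a_0,b_0)$ has a nonstationary cluster point.*

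**Proof.** Put $A_\infty=(1+\sigma_2)a_0/2$, so that $A_\infty<a_0<A_\infty/\sigma_2$. As in Theorem 5.1, two accepted steps reach a valley state. In a cycle of size $h$, Lemma 4.2 gives

$$\alpha_2|u_2|\asymp h\varphi(c_1)\ge Ch^{1-\beta j},$$

which is large. Let $t_2=(A_\infty+h)/|u_2|$. The intervals $[\sigma_1^m,\sigma_2^m]$ cover all small positive numbers. Hence $t_2=\rho^m\alpha_2$ for some $\rho\in[\sigma_1,\sigma_2]$ and some $m\ge1$. Use the reduction factor $\rho$ in this iteration.

Every trial point before $t_2$ has $a\ge A_\infty/\sigma_2-O(h^2)$. Its value is at least $a^2/2$, which exceeds the starting value and hence $F_k$. So it is rejected.

The step $t_2$ and the other five steps are accepted. Up to the first spike this follows from (11) and $A_\infty<a_0$, and afterwards from Lemma 4.4. The spikes converge to $(A_\infty,0)$. □

**Corollary 5.2.** *Let $M\ge6$ and $\tau\in[0,1]$. With the steplength $(\alpha^L)^\tau(\alpha^S)^{1-\tau}$, all runs converge on all problems satisfying* (A) *and* (B) *if and only if $\tau\le1/2$. With $\tau\alpha^L+(1-\tau)\alpha^S$, this holds if and only if $\tau=0$.*

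**Proof.** The first rule is $\varphi(c)=c^{1-2\tau}$. Apply Theorems 3.1, 5.1 and 5.2. □

The polynomials $f_j$ are quadratic in $a$ and convex only on part of the plane. Neither feature is needed for the failure of $\alpha^L$.

**Theorem 5.3.** *The polynomial*

$$f(a,b)=\frac{a^2}{2}+\frac{b^6}{6}+a\Bigl(\frac{b^6}{10}-\frac{b^7}{100}\Bigr)+\frac{(a^2+b^2)^4}{8}$$

*is strictly convex on $R^2$, with minimizer $0$. Apply Algorithm 2.1 with $\Omega=R^2$, the steplength $\alpha^L$, $M\ge7$, $\gamma\le1/4$ and $\alpha_0=1/2$. From a nonempty open set of starting points, every trial step is accepted and the run has a nonstationary cluster point.*

**Proof.** In this proof, $\psi(b)=b^6/10-b^7/100$ and $r^2=a^2+b^2$. The gradient is

$$u=a+\psi(b)+ar^6,\qquad v=b^5+a\psi'(b)+br^6.$$

*Convexity.* The Hessian dominates the symmetric matrix with off-diagonal entry $\psi'(b)$ and diagonal entries $1+r^6>b^6$ and

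$$5b^4+r^6+a\psi''(b)\ge b^4\bigl(5+b^2+3a^2-3|a|-0.42|ab|\bigr)\ge b^4(1+b^2/2).$$

Since $\psi'(b)^2\le b^{10}(1+b^2/2)$, this matrix is positive definite for $b\ne0$. For $b=0$ it equals $\operatorname{diag}(1+a^6,a^6)$. So $f$ is strictly convex, and $\nabla f(0)=0$.

*Leaving the valley.* Define valley states by (9), and $q_1,T,S,q_2$ as before, now with $p=5$. If $a=O(h^2)$ and $b=O(h)$, then

$$u=a+\psi(b)+O(ah^6),\qquad v=b^5+O(h^7).$$

Start from a valley state of size $h>0$. As in Lemma 4.2, the first step gives $b_1=h(q_1+\varepsilon)$, $\alpha_1=h^{-4}(T+\varepsilon)$ and

$$u_1=\psi(q_1h)-\psi(h)+\frac{h\psi'(h)}5+\varepsilon h^6=h^6(U+\varepsilon),\qquad U=\frac{q_1^6+1/5}{10}-\frac{q_1^7+2/5}{100}h.$$

With $W=TU$, the second step has

$$s_1=-\bigl(h^2(W+\varepsilon),\ h(S+\varepsilon)\bigr),\qquad y_1=\bigl(-h^2(W+\varepsilon),\ O(h^5)\bigr).$$

Thus $a_2=-h^2(W+\varepsilon)$, $u_2=a_2+O(h^6)$ and $\alpha_2=h^{-2}(S^2/W^2+\varepsilon)$. The third step gives $b_3=h(q_2+\varepsilon)$ and

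$$A:=a_3=\frac{S^2}{W}+\varepsilon=A_\infty+\lambda h+\varepsilon,\qquad\lambda>0,\qquad A_\infty\approx0.691.$$

*Returning.* Let $\mu=1/(1+A^6)$. Then $g_3=(A/\mu+O(h^2),\ A^6b_3+O(h^3))$. The second components of $s_2$ and $y_2$ are $O(h^3)$ and $O(h)$. Hence $\alpha_3=\tilde\mu+O(h^4)$, where

$$\tilde\mu=\frac{a_3-a_2}{u_3-u_2}=\mu+O(h^2).$$

Since $a_3-\tilde\mu u_3=a_2-\tilde\mu u_2$, the next step and (7) give

$$a_4=(1-\mu)a_2+O(h^4),\qquad b_4=\mu b_3+O(h^3),\qquad\alpha_4=\mu+O(h^2).$$

In particular,

$$|a_4|\asymp h^2,\qquad b_4\asymp h,\qquad\alpha_4\text{ lies in a fixed compact subset of }(0,1).\tag{12}$$

From (12), $a_5=(1-\alpha_4)a_4+O(h^6)$, so $|a_5|\asymp h^2$. The step from $x_4$ has $s=(\xi,O(h^5))$ and $y=(\xi+O(h^8),O(h^5))$, with $|\xi|\asymp h^2$. Therefore $\alpha_5=1+O(h^6)$. The step from $x_5$ has the same form. Hence $\alpha_6=1+O(h^6)$, $u_6=O(h^8)$ and $a_6=O(h^6)$.

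In the last step, $b_7-b_6=-b_6^5(1+O(h^2))$ and

$$u_7=\psi(b_7)-\psi(b_6)+O(h^{12})=-\psi'(b_7)b_7^5\bigl(1+O(h^2)\bigr).$$

Moreover, $s_6=(O(h^8),\ b_7-b_6)$ and $y_6=(O(h^8),\ 5b_7^4(b_7-b_6)+O(h^{11}))$. Thus $\alpha_7=(1+O(h^2))/(5b_7^4)$. This is a valley state of size $h'$ with $0<h'\le q_1h$, so the seven steps repeat.

*Starting points.* The function $a-u/2$ vanishes at $(1,0)$, where its $a$-derivative is $-3$. Hence the points near $(1,0)$ with

$$0<b<\delta,\qquad b^2<a-u/2<2b^2$$

form a nonempty open set, on which $a=1+O(b^2)$. From such a point, the step of size $1/2$ gives $b^2<a^+<2b^2$, $b^+=b/2+O(b^3)$ and $\alpha^+=1/2+O(b^2)$. This is (12) with $h=b$. The starting point therefore acts as a spike of height $1+O(h^2)$.

*Acceptance.* A spike has value $f(A,0)+O(h^2)$, and the step creating it has $E=f(A,0)+O(h^2)$. The step leaving it has $E=\gamma A^2(1+A^6)+O(h^2)$. This is below the spike's value, because $\gamma\le1/4$ and $A\le1+O(h^2)$. All other steps have $E=O(h^2)$.

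Since $M\ge7$, the reference value always includes the most recent spike. The first drop in height is close to $1-A_\infty$, and later drops are at least $\lambda h/5+\varepsilon$. Hence all steps are accepted when $\delta$ is small, and the spikes converge to $(A_\infty,0)$. □

The last example shows that (B) cannot be replaced by the Lipschitz assumption used in [18].

**Theorem 5.4.** *Let $M\ge3$ and $\alpha_0=1$. There is a strictly convex function on $\Omega=R$, with a minimizer and a Lipschitz derivative, on which Algorithm 2.1 has, for every rule, a nonconvergent run that never backtracks.*

**Proof.** In one dimension, every rule gives the secant method. For small $\delta>0$ and $m\ge0$, prescribe

$$x_{3m}=g_{3m}=-1-\delta2^{-m},\qquad x_1=0,\qquad g_{3m+1}=\eta_m:=\delta^22^{-m}.$$

Define the remaining numbers successively. Let $x_{3m+2}$ and $x_{3m+4}$ be the secant iterates determined by the two preceding pairs $(x_i,g_i)$. Choose $g_{3m+2}$ so that $(x_{3m+2},g_{3m+2})$ lies on the line through $(x_{3m+1},\eta_m)$ and $(x_{3m+3},0)$.

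By induction, the differences $x_{3m+1}-x_{3m+2}$ and $x_{3m+2}-x_{3m+4}$ are both $\eta_m(1+O(\delta))$, and $0<\eta_m-g_{3m+2}=O(\eta_m^2)$. So the points $x_i$ with $3\nmid i$ decrease to some $x^*=O(\delta^2)$. The corresponding $g_i$ decrease strictly to $0$, with bounded difference quotients.

Let $f'$ interpolate these pairs, $(x^*,0)$ and $(-1,-1)$ linearly, with slope $1$ outside $[-1,0]$. Let $f(x^*)=0$. Then $f'$ is Lipschitz and strictly increasing, and the full steps generate $\{x_k\}$.

We have $f(x_{3m})=1/2+O(\delta)$, $E_{3m}=\gamma+O(\delta)$ and $E_{3m+1}=O(\delta)$. Finally,

$$f(x_{3m})-f(x_{3m+3})\ge\delta2^{-m-1}\ge\gamma|g_{3m+2}s_{3m+2}|.$$

Since $M\ge3$, all steps are accepted. Both $-1$ and $x^*$ are cluster points. □

## 6. Final remarks

The polynomial examples cover the customary parameters $M=10$ and $\gamma=10^{-4}$ of [2]. With a finite $\alpha_{\max}$ the method converges on them, by [3,18]. However, a fixed run from Theorem 5.1(1) is unchanged for a number of iterations of order $\log\alpha_{\max}$, because the steplengths in a cycle are $O(h^{-2})$ and $h$ decreases geometrically.

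Several cases are not decided here. For analytic objectives and the long steplength, these are the memories $M=4$ and $M=5$. Theorem 3.1 does not cover solutions on the boundary of $\Omega$. Theorem 5.2 chooses the backtracking factors, and we do not know whether it holds for a prescribed reduction such as halving. Finally, the examples are in exact arithmetic. The polynomial ones are stable under changes of the starting point, but we do not claim stability under changes of the objective.
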